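# Asymptotic normality at polynomial rates for nonparametric prediction with a light-tailed regressor under super-smooth measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study prediction from a mismeasured regressor when the errors in the sample are heterogeneous and differ from the error made at the time of the forecast. Mynbaev and Martins-Filho (2015) gave a normal limit for kernel predictors under one ordering of super-smooth errors, centered at a ratio of expectations. Suppose that a positive fraction of the sample errors is super-smooth of order $\lambda$, the future error is symmetric and super-smooth of order $\lambda_F\in(1,\lambda]$, and the latent regressor satisfies $(E|X|^r)^{1/r}\le Br^\tau$ for a known $\tau\in[0,1-1/\lambda_F)$. We replace the kernel by a quadrature rule. Under moment and nondegeneracy conditions, the resulting predictor is asymptotically normal around the target itself, uniformly over the model, with standard error $n^{-\theta+o(1)}$, where
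$$\theta=\frac{1-\tau-1/\lambda_F}{2(1-\tau-1/\lambda)}.$$
It also yields asymptotically exact simultaneous confidence bands. Under a regularity condition met by normal and symmetric stable errors, $\theta$ cannot be improved and, if $\lambda_F<\lambda$, no polynomial rate is possible for larger $\tau$. Without tail conditions, we extend the normal limit for kernel predictors to finitely many symmetric super-smooth error laws in any order.

**Keywords and phrases.** Measurement errors, nonparametric prediction, asymptotic normality, confidence bands, quadrature.

**AMS-MS Classification.** 62G08, 62G15, 62G20.

## 1 Introduction

A forecast must often be based on a regressor that is measured differently from the regressors in the sample. Carroll et al. (2009), henceforth CDH, formalized this as the estimation of $\mu(x)=E(Y|T=x)$, where $T=X+U^F$, from pairs $(Y_j,W_j)$ with $W_j=X_j+U_j$. They proposed a kernel deconvolution estimator and derived its rate. Mynbaev and Martins-Filho (2015), henceforth MM, embedded it in a class of kernel estimators and studied asymptotic normality in their Theorem 3.

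That theorem covers two types of past errors, of orders $\lambda_1>\lambda_2>\max\{1,\lambda_F\}$, and leaves the other orderings open. In particular, it excludes the case where all errors are normal. Its centering is a ratio of expectations, so it does not provide confidence statements about $\mu(x)$. In this paper we make three contributions.

First, we treat all orderings and any finite number of error types, and we provide a consistent standard error (Theorem 1). This also corrects the norming sequence in MM.

Our second and main contribution is Theorem 2. When $1<\lambda_F\le\lambda$ and $X$ has sufficiently light tails, a predictor that uses only $o(\log n)$ frequencies is asymptotically normal around $\mu(x)$ at a polynomial rate. The convergence is uniform over the model and extends to simultaneous bands. Every observation may have its own error law, and neither the regression nor the density of $X$ need be smooth. For bounded $X$ and normal errors the rate is $n^{-1/2+o(1)}$, whatever the fixed variance of the future error.

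Third, under a regularity condition on the error densities, the exponent in Theorem 2 is optimal. When $\lambda_F<\lambda$, its tail condition is sharp as well (Theorem 3). In the setting of MM with $\lambda_F>1$ and a positive future error density, kernel predictors with the usual bandwidth conditions have a worst-case bias that decays more slowly than every power of $n$, even for bounded $X$ (Theorem 4).

Several earlier ideas are used. Theorem 1 adapts variance arguments of Fan (1991) and van Es and Uh (2004, 2005). For rates in super-smooth deconvolution without light tails see, *inter alia*, Butucea and Tsybakov (2008) and Butucea and Comte (2009). Polynomial extrapolation of the characteristic function of a bounded or light-tailed variable appears in Meister (2007) and Gassiat et al. (2022), with logarithmic rates for densities. Batenkov et al. (2019) study the corresponding deterministic problem.

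The closest rate results concern mixtures. For Poisson mixtures with bounded support, Han et al. (2021), Teh and Polyanskiy (2023) and Lim and Han (2024) estimate the Gaussian-smoothed mixing law at polynomial rates, the last at a nearly root-$n$ rate. Kim and Sen (2026) obtain a polynomial rate for a Gaussian-smoothed prior under Gaussian noise. On inference, Ignatiadis and Wager (2022) construct bias-aware intervals for functionals of a mixing law. Our bands use the multiplier method of Chernozhukov et al. (2014), which Kato and Sasaki (2019) applied to kernel deconvolution regression.

A limit theorem centered at the target requires a lower bound on the variance of the extrapolation estimator. This is the main new step. Lemma 2 obtains it from the decay of the error characteristic function alone, with no assumption on the tails of the errors.

Section 2 defines the estimators, section 3 gives the limit theorems, section 4 treats optimality and section 5 concludes. Proofs are in the appendix.

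## 2 The model and a class of estimators

We write $\mathcal F_K(t)=\int e^{itu}K(u)du$ and $\|X\|_r=(E|X|^r)^{1/r}$. The variance is denoted by $V$ and the Euclidean norm by $|\cdot|$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $n$ or $j$.

### 2.1 The CDH model

Let $Y_j=g(X_j)+\varepsilon_j$ and $W_j=X_j+U_j$ for $j=1,\dots,n$. All $X_j,U_j,\varepsilon_j$ are independent, $E\varepsilon_j=0$, and the $X_j$ are copies of a variable $X$ with density $f_X$. The errors $U_j$ and $U^F$ have known densities $f_j,f_F$ and characteristic functions $\phi_j,\phi_F$. Throughout, $\phi_F$ is real and integrable. The target is
$$\mu(x)=\frac{d_T(x)}{f_T(x)},\qquad f_T(x)=Ef_F(X-x),\qquad d_T(x)=Eg(X)f_F(X-x),$$
for $x$ in a compact interval $I$, which may be a single point.

**Assumption 2.1.** *For some $\kappa\in(0,1]$ and $B<\infty$, we have $E|Y_j|^{2+\kappa}\le B$ and $E\varepsilon_j^2\ge1/B$ for all $j$, and $f_T\ge1/B$ on $I$.*

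### 2.2 A class of estimators for $\mu(x)$

Let $\nu$ be a finite complex measure, and let $\Psi_j\in L_1(|\nu|)$ satisfy $\sum_j\Psi_j\phi_j=1$ almost everywhere with respect to $|\nu|$. Put $L_j(u)=\operatorname{Re}\int e^{itu}\Psi_j(t)\nu(dt)$ and
$$\hat f(x)=\sum_{j=1}^nL_j(W_j-x),\qquad \hat d(x)=\sum_{j=1}^nY_jL_j(W_j-x),\qquad \hat\mu(x)=\frac{\hat d(x)}{\hat f(x)}.$$
With $R(u)=\operatorname{Re}\int e^{itu}\nu(dt)$, independence gives
$$E\hat f(x)=ER(X-x),\qquad E\hat d(x)=Eg(X)R(X-x).\tag{2.1}$$

The *kernel predictors* of CDH and MM correspond to
$$\nu(dt)=\frac{1}{2\pi}\mathcal F_K(ht)\phi_F(t)dt,\qquad \Psi_j=\frac{\overline{\phi_j}}{S},\qquad S=\sum_{j=1}^n|\phi_j|^2.\tag{2.2}$$
Their consistency conditions are $h\to0$ and $v(h)/n\to0$, where
$$v(h)=n\int|\mathcal F_K(ht)\phi_F(t)|^2S(t)^{-1}dt.$$

For any member of the class define
$$\bar\mu(x)=\frac{E\hat d(x)}{E\hat f(x)},\qquad \xi_j(x)=(Y_j-\bar\mu(x))L_j(W_j-x),\qquad s_n^2(x)=\sum_jV(\xi_j(x)).$$
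Indices with the same function $\Psi_j\phi_j$ form a *group*. Within a group, $E\xi_j(x)$ is constant. Let $\hat\xi_j(x)$ be $(Y_j-\hat\mu(x))L_j(W_j-x)$ minus the average of these quantities over the group of $j$. The standard error is
$$\hat\sigma(x)=\hat s(x)/|\hat f(x)|,\qquad \hat s^2(x)=\sum_j\hat\xi_j^2(x).$$

## 3 Asymptotic normality

### 3.1 Kernel predictors

**Assumption 3.1.** *The $U_j$ follow finitely many fixed laws, each shared by at least $cn$ observations. The $\phi_j$ have no common zero. Each $\phi_j$, and also $\phi_F$, is real and satisfies*
$$\phi(t)\sim A|t|^a\exp(-\rho|t|^\lambda),\qquad |t|\to\infty,$$
*with its own parameters $A\ne0$, $a\in\mathbb R$ and $\rho,\lambda>0$. The densities of the $W_j$ are positive on $I$.*

The last condition is automatic for an error with $\lambda\ge1$, since $f_j$ is then analytic and has isolated zeros. Let $\phi_*$ be one of the $\phi_j$ with the slowest decay, and put
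$$G(t)=\rho_*t^{\lambda_*}-\rho_Ft^{\lambda_F}.$$

**Assumption 3.2.** *$\mathcal F_K$ is real, even, bounded, supported on $[-1,1]$ and continuous at $0$, with $\mathcal F_K(0)=1$. For some $A_0\neq0$ and $a_0\ge0$, $\mathcal F_K(1-t)\sim A_0t^{a_0}$ as $t\downarrow0$.*

This is the kernel condition of van Es and Uh (2005). By equation (2.11) of MM, their kernels $M_k$ inherit it from the seed kernel.

**Theorem 1.** *Consider the predictor (2.2) under Assumptions 2.1, 3.1 and 3.2, and fix $x\in I$. Suppose $h\to0$, $\log(1/h)=o(\log n)$ and $v(h)/n\to0$.*

1. *$(\hat\mu(x)-\bar\mu(x))/\hat\sigma(x)\xrightarrow{d}N(0,1)$ and $\hat\sigma(x)f_T(x)/s_n(x)\xrightarrow{p}1$.*
2. *If $G(t)\to\infty$ and $\lambda_*>1$, then $s_n^2(x)\sim\frac12\sum_jL_j^2(0)E(Y_j-\mu(x))^2$.*
3. *Suppose $G(t)\to\infty$, $\mathcal F_K=1_{[-1,1]}$ and $\rho_*h^{-\lambda_*}=\frac12\log n+(\log\log n)^2$. Then the bandwidth conditions hold, $\bar\mu(x)$ may be replaced by $\mu(x)$ in part 1, and*
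$$\log s_n(x)\sim-\rho_F\left(\frac{\log n}{2\rho_*}\right)^{\lambda_F/\lambda_*}.$$

**Remarks:** 1. The setting of Theorem 3 in MM falls under part 2. Their condition $M_{n,h}\to0$ on their norming sequence gives $1/h=O((\log n)^{1/\lambda_*})$ and
$$v(h)/n\le h^{-C}M_{n,h}^2\exp(-2\rho_Fh^{-\lambda_F})=o(M_{n,h}^2),$$
so our bandwidth conditions hold. Their moment condition on $W_j$ is not needed.

2. The proof shows that $s_n^2\le Cv(h)/n$. Hence $s_n=o(M_{n,h})$, and the statistic in (3.7) of the February 2015 version of MM tends to zero. The factor $\exp(-\rho_Fh^{-\lambda_F})$ occurs in the proof of their Lemma 6 but is missing from its statement and from $M_{n,h}$.

### 3.2 Quadrature predictors

**Assumption 3.3.** *There are $\lambda>1$, $\lambda_F\in(0,\lambda]$, positive constants $c_1,C_1,t_0$ and sets $J\subset\{1,\dots,n\}$ of size $m\ge c_1n$ such that, for $|t|\ge t_0$ and $j\in J$,*
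$$e^{-C_1|t|^\lambda}\le|\phi_j(t)|\le e^{-c_1|t|^\lambda},\qquad e^{-C_1|t|^{\lambda_F}}\le|\phi_F(t)|\le e^{-c_1|t|^{\lambda_F}}.$$

The past errors may be asymmetric and all different, and those outside $J$ are arbitrary. Assumptions 3.1 and 3.2 of MM imply this assumption, with $J$ their second subsample.

For $\tau\ge0$, let $\mathcal P_\tau$ consist of all choices of $f_X$, $g$ and the laws of the $\varepsilon_j$ that satisfy Assumption 2.1, with fixed $\kappa$ and $B$, and
$$\|X\|_r\le Br^\tau,\qquad r=1,2,\dots.$$
Thus $\tau=0$ describes bounded regressors, and $\tau>0$ describes tails of order $\exp(-c|u|^{1/\tau})$. Put
$$\alpha=1-\tau-1/\lambda_F,\qquad \beta=1-\tau-1/\lambda\ \ge\alpha .$$

When $\beta>0$, let $N$ be the least even integer $N\ge4$ with
$$(N/\log N)^{2\beta N}\ge n.\tag{3.1}$$
Set $\delta=N^{1/\lambda-1}$ and $t_l=(N+l)\delta$ for $l=0,\dots,N$. Let $\nu_0,\dots,\nu_N$ solve the Vandermonde system
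$$\sum_{l=0}^N\nu_lt_l^r=\frac1{2\pi}\int t^r\phi_F(t)dt,\qquad r=0,\dots,N.\tag{3.2}$$
The *quadrature predictor* takes $\nu$ with mass $\nu_l$ at $t_l$, $\Psi_j=1/(m\phi_j)$ for $j\in J$, and $\Psi_j=0$ otherwise. It is well defined for large $n$, and
$$L_j(u)=\frac1m\operatorname{Re}\sum_{l=0}^N\frac{\nu_le^{it_lu}}{\phi_j(t_l)},\qquad j\in J.$$

To form bands, fix $p\in(0,1)$ and let $\omega_j$ be independent standard normal variables, independent of the data. Let $\hat q$ be the conditional $(1-p)$-quantile, given the data, of $\sup_{x\in I}|\sum_j\omega_j\hat\xi_j(x)|/\hat s(x)$.

**Theorem 2.** *Suppose Assumption 3.3 holds and $0\le\tau<1-1/\lambda_F$. Put $\theta=\alpha/(2\beta)$. The quadrature predictor has the following properties, uniformly over $\mathcal P_\tau$.*

1. *Uniformly in $x\in I$,*
$$\frac{\hat\mu(x)-\mu(x)}{\hat\sigma(x)}\xrightarrow{d}N(0,1),\qquad \frac{\hat\sigma(x)f_T(x)}{s_n(x)}\xrightarrow{p}1,\qquad s_n(x)=n^{-\theta+o(1)}.$$
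2. *The band $\hat\mu\pm\hat q\hat\sigma$ has maximal width $n^{-\theta+o_p(1)}$, and*
$$P\big(|\hat\mu(x)-\mu(x)|\le\hat q\,\hat\sigma(x)\text{ for all }x\in I\big)\to1-p.$$

**Remarks:** 1. The construction uses the error laws and $\tau$, but not $B$ or $\kappa$.

2. MM do not assume light tails. Theorem 3 below shows that, in their setting and for regular error densities, a uniform polynomial rate requires them.

**Example.** Let $X$ be bounded, the past errors normal, and the future error symmetric stable of index $3/2$. Then $\theta=1/3$, while the rate in part 3 of Theorem 1 is $\exp\{-(c+o(1))(\log n)^{3/4}\}$. If instead the future error is normal, with variance $\sigma_F^2$ below the past variance $\sigma^2$, the two rates are $n^{-1/2+o(1)}$ and $n^{-\sigma_F^2/(2\sigma^2)+o(1)}$.

## 4 Optimality

The next condition is used only in Theorem 3.

**Assumption 4.1.** *$f_F$ is positive. The $f_j$ are positive and infinitely differentiable and, with $\lambda$ from Assumption 3.3,*
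$$\int (f_j^{(r)})^2/f_j\le C^rr^{2r/\lambda}\qquad\text{for all }j\text{ and all }r\ge2.$$

For a normal law the integral equals $r!/\sigma^{2r}$, so the bound holds with $\lambda=2$. It also holds for any density with $f(w)\ge c(1+w^2)^{-2}$ and $|t^k\phi^{(k)}(t)|\le Ce^{-c|t|^\lambda}$ for $t\ne0$ and $k=0,1,2$. Indeed, Plancherel's identity bounds the integral by $C\int|t^r\phi-(t^r\phi)''|^2dt\le C^rr^{2r/\lambda}$.

This covers the symmetric stable laws of index $\lambda\in(1,2)$. For an example with arbitrary $\lambda>1$, take $(1-\epsilon)f^\circ+\epsilon f^\bullet$ with $\epsilon$ small. Here $f^\circ(w)\propto\int_{w-1}^{w+1}(\sin y/y)^4dy$ is a density, and $f^\bullet$ is the Schwartz function with Fourier transform $\exp\{1-(1+t^2)^{\lambda/2}\}$.

**Theorem 3.** *Suppose Assumptions 3.3 and 4.1 hold, $B$ is sufficiently large and $x\in I$. Put $\theta=\alpha/(2\beta)$ if $\tau<1-1/\lambda_F$. Put $\theta=0$ if $\tau\ge1-1/\lambda_F$ and $\lambda_F<\lambda$. In both cases there is a sequence $r_n=n^{-\theta-o(1)}$ such that*
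$$\liminf_{n\to\infty}\ \inf_{\tilde\mu}\ \sup_{\mathcal P_\tau}P(|\tilde\mu-\mu(x)|\ge r_n)\ge\tfrac12,$$
*where the infimum is over all estimators. Moreover, consider any confidence interval for $\mu(x)$ with coverage at least $1-p-o(1)$ uniformly over $\mathcal P_\tau$. Along some sequence in $\mathcal P_\tau$, its length is at least $2r_n$ with probability at least $1-2p-o(1)$.*

The last theorem concerns the centering of the kernel predictors. It does not require $\mathcal F_K$ to have compact support.

**Theorem 4.** *Suppose Assumption 3.3 holds with $1<\lambda_F<\lambda$, its upper bound on $|\phi_j|$ holds for every $j$, $f_F>0$ and $B$ is sufficiently large. Consider a predictor (2.2) with $\mathcal F_K$ bounded, continuous at $0$ and $\mathcal F_K(0)=1$. If $h\to0$ and $v(h)/n=O(1)$, then for $x\in I$ and large $n$,*
$$\sup_{\mathcal P_0}|\bar\mu(x)-\mu(x)|\ge\exp\{-C(\log n)^{\lambda_F/\lambda}\log\log n\}=n^{-o(1)}.$$

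## 5 Summary

Under the conditions of Theorem 1, kernel predictors are asymptotically normal for every ordering of the super-smooth errors. When $\lambda_F\le\lambda$ and $\tau<1-1/\lambda_F$, a quadrature rule gives intervals and bands for $\mu$ itself that shrink polynomially. Their exponent is optimal under Assumption 4.1.

We have not identified the optimal $n^{o(1)}$ factor. The factors $C^N$ in our bounds may be large, and we make no claim about finite samples. A normal regressor with normal errors lies on the boundary $\tau=1-1/\lambda_F$, where only Theorem 1 applies.

## Appendix - Proofs

We use the inequality of von Bahr and Esseen (1965): for independent centered variables $\eta_j$ and $1\le r\le2$, $E|\sum\eta_j|^r\le2\sum E|\eta_j|^r$. All bounds are for sufficiently large $n$, and the argument $x$ is often omitted.

**Lemma 1.** *Let Assumption 2.1 hold and let the number of groups be bounded. Suppose $E\hat f\to f_T$ and $E\hat d\to d_T$ at $x\in I$, and put $b=\max_j\int|\Psi_j|d|\nu|$. Then*
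$$s_n^2\ge B^{-1}\sum_jEL_j^2(W_j-x)\ge c/n.\tag{A.1}$$
*If also $s_n\to0$ and $n(b/s_n)^{2+\kappa}\to0$, the conclusions of part 1 of Theorem 1 hold.*

*Proof.* Conditioning on $(X_j,U_j)$ gives $V(\xi_j)\ge E\varepsilon_j^2\,EL_j^2(W_j-x)$. Also $(E\hat f)^2\le n\sum_jEL_j^2(W_j-x)$. This proves (A.1). It follows that $V(\hat f)\le Bs_n^2\to0$, so $\hat f\xrightarrow{p}f_T$.

Let $\zeta_j=(\xi_j-E\xi_j)/s_n$. Since $|L_j|\le b$ and $\bar\mu$ is bounded,
$$\sum_jE|\zeta_j|^{2+\kappa}\le Cn(b/s_n)^{2+\kappa}\to0.$$
As $\sum E\xi_j=0$, Lyapunov's theorem gives $\hat f(\hat\mu-\bar\mu)/s_n=\sum\zeta_j\xrightarrow{d}N(0,1)$. The von Bahr–Esseen inequality with $r=1+\kappa/2$ gives $|\zeta|^2\xrightarrow{p}1$.

Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts group averages. Then $E(|\zeta|^2-|\Pi\zeta|^2)\le C\max_jE\zeta_j^2\to0$, and
$$\hat\xi/s_n=\Pi\zeta-s_n^{-1}(\hat\mu-\bar\mu)\,\Pi\big(L_j(W_j-x)\big)_{j\le n}.$$
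By (A.1), the last term has norm $O_p(s_n)$. Hence $\hat s/s_n\xrightarrow{p}1$. □

*Proof of Theorem 1.* 1. By (2.1) and dominated convergence,
$$|E\hat f-f_T|+|E\hat d-d_T|\le C\int|1-\mathcal F_K(ht)||\phi_F(t)|dt\to0.\tag{A.2}$$
The $f_j$ are bounded. Conditioning on $(X_j,\varepsilon_j)$ and using Plancherel's identity, we get $s_n^2\le C\sum_j\int L_j^2\le Cv(h)/n\to0$.

Choose $t_0$ so large that $\phi_*$ and $\phi_F$ have no zero on $[t_0,\infty)$ and $S\asymp n\phi_*^2$ there. On $[0,t_0]$ we have $S\asymp n$. Therefore
$$b\le CH/n,\qquad H=1+\int_{t_0}^{1/h}|\mathcal F_K(ht)|\,|\phi_F(t)/\phi_*(t)|\,dt,$$
and $|\phi_F/\phi_*|\asymp t^{a_F-a_*}e^{G(t)}$ on $[t_0,\infty)$. We claim that
$$s_n\ge h^CH/\sqrt n.\tag{A.3}$$

If $G$ does not tend to infinity, it is bounded above. Then $H\le h^{-C}$, and (A.3) follows from (A.1).

If $G\to\infty$, then $\log|\phi_F/\phi_*|\sim\rho't^{\lambda_*}$ for some $\rho'>0$. Choose $u_0\in(0,1)$ such that $\mathcal F_K(u)/(A_0(1-u)^{a_0})\in[\frac12,2]$ on $[u_0,1)$. Comparison with an interval $[u_1/h,u_2/h]$, where $u_0<u_1<u_2<1$, shows that $H\to\infty$ and that the range $t\le u_0/h$ contributes $o(H)$ to $H$. Now
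$$L_j(u)=\frac1\pi\int_0^{1/h}\cos(tu)\mathcal F_K(ht)\phi_F(t)\Psi_j(t)dt.$$
When $\phi_j=\phi_*$ and $u=0$, the integrand has constant sign on $[u_0/h,1/h)$. Thus $|L_j(0)|\ge cH/n$ for at least $cn$ indices. Since $|L_j'|\le b/h$, a bound of the same order holds for $|u|\le ch$. The density of $W_j$ is continuous and positive at $x$, so (A.1) gives $s_n^2\ge chH^2/n$. This proves (A.3).

Consequently $n(b/s_n)^{2+\kappa}\le h^{-C}n^{-\kappa/2}\to0$, and Lemma 1 applies.

2. Fix $\epsilon>0$. The range $t\le1/h-2\epsilon$ contributes at most $h^{-C}e^{G(1/h-2\epsilon)}$ to $H$, whereas $H\ge h^Ce^{G(1/h-\epsilon)}$. The two values of $G$ differ by at least $c\epsilon h^{1-\lambda_*}$, so this contribution is $o(H)$. Hence
$$\frac nH\,|L_j(u)-L_j(0)\cos(u/h)|\le\min\{C,\ C\epsilon|u|+o(1)\}.$$
Since $\epsilon$ is arbitrary, the left side tends to zero pointwise and boundedly. The pairs $(X_j,W_j)$ have finitely many laws and $E\varepsilon_j^2\le C$. Dominated convergence therefore gives, uniformly in $j$,
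$$\big\|\xi_j-L_j(0)(Y_j-\bar\mu)\cos((W_j-x)/h)\big\|_2=o(H/n).$$
Because $U_j$ is independent of $(X_j,Y_j)$ and $\phi_j(1/h),\phi_j(2/h)\to0$,
$$V\big[(Y_j-\bar\mu)\cos((W_j-x)/h)\big]=\tfrac12E(Y_j-\mu)^2+o(1).$$
Finally $\sum_jL_j^2(0)\ge cH^2/n$ and $E(Y_j-\mu)^2\ge1/B$, which proves part 2.

3. Here $1/h\asymp(\log n)^{1/\lambda_*}$. We have $v(h)\le h^{-C}e^{2G(1/h)}$. We also have $H\ge h^Ce^{G(1/h)}$, since $|G'|\le h^{-C}$ on $[1/(2h),1/h]$. By (A.3), both $s_n$ and $(v(h)/n)^{1/2}$ lie within factors $h^{\pm C}$ of
$$n^{-1/2}e^{G(1/h)}=\exp\{(\log\log n)^2-\rho_Fh^{-\lambda_F}\}.$$
This gives the bandwidth conditions and the order of $\log s_n$. By (A.2), $|\bar\mu-\mu|\le h^{-C}\exp(-\rho_Fh^{-\lambda_F})=o(s_n)$. □

Lemmas 2–4 are stated under the hypotheses of Theorem 2. Their constants are uniform over $\mathcal P_\tau$ and $x\in I$. The minimality of $N$ in (3.1) gives $2\beta N\log N\sim\log n$, so
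$$C^N=n^{o(1)},\qquad N^N=n^{1/(2\beta)+o(1)},\qquad \sqrt n\,N^{-\beta N}\le(\log N)^{-\beta N}.\tag{A.4}$$

**Lemma 2.** *For $j\in J$ and all complex numbers $b_l$,*
$$E\Big|\sum_{|l|\le2N}b_le^{il\delta W_j}\Big|^2\ge c^N\Big(\sum_{|l|\le 2N}|b_l|\Big)^2.$$

*Proof.* Assume $\sum|b_l|=1$, so that $Q(y)=\sum b_le^{ily}$ satisfies $|Q|\le1$. Let $\gamma_r=Ee^{ir\delta W_j}$ and note that $|\gamma_r|\le|\phi_j(r\delta)|$. Fix an integer $D\ge4$ with $c_1D^{\lambda-1}\ge\log32$, and put $M=DN$. For $|r|>M$ we have $|r\delta|\ge t_0$ and
$$|r\delta|^\lambda=|r|(|r|/N)^{\lambda-1}\ge|r|D^{\lambda-1}.$$
Hence $\sum_{|r|>M}|\gamma_r|\le2\sum_{r>M}32^{-r}\le32^{-M}$.

The variable $\delta W_j$ modulo $2\pi$ therefore has density $F(y)=\sum_r\gamma_re^{-iry}$ with respect to $dy/2\pi$. If $F_M$ is the sum over $|r|\le M$, then $F\ge|F_M|-32^{-M}$.

For a trigonometric polynomial $\Xi$ of degree at most $k$, put $\mathcal M(\Xi)=\exp\int_0^{2\pi}\log|\Xi|\,dy/2\pi$. The sum of the moduli of its coefficients is at most $4^k\mathcal M(\Xi)$. This is the inequality of Mahler (1960) for an algebraic polynomial of degree at most $2k$. Thus $\mathcal M(Q)\ge4^{-2N}$ and, since $\gamma_0=1$, $\mathcal M(F_M)\ge4^{-M}$. By Jensen's inequality and $4N\le M$,
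$$E|Q(\delta W_j)|^2\ge\mathcal M(Q)^2\mathcal M(F_M)-32^{-M}\ge16^{-M}-32^{-M}\ge\tfrac12\,16^{-DN}.\qquad\square$$

**Lemma 3.** *Let $\|\nu\|=\sum_l|\nu_l|$. Then $\|\nu\|=N^{(\beta-\alpha)N}e^{O(N)}$ and*
$$|E\hat f-f_T|+|E\hat d-d_T|+|\bar\mu-\mu|\le C^NN^{-\alpha N}.$$

*Proof.* The nodes lie in $[\Omega,2\Omega]$, where $\Omega=N\delta=N^{1/\lambda}$. Assumption 3.3 gives
$$c^NN^{N/\lambda_F}\le\Big|\int t^N\phi_F\,dt\Big|\le\int|t|^N|\phi_F|\,dt\le C^NN^{N/\lambda_F}.\tag{A.5}$$
The upper bound is a Gamma integral. For the lower bound, $t^N\phi_F$ has constant sign on $|t|\ge t_0$, because $N$ is even. The interval $[N^{1/\lambda_F},2N^{1/\lambda_F}]$ contributes at least $e^{-CN}N^{N/\lambda_F}$ in modulus, and $[-t_0,t_0]$ at most $2t_0^{N+1}$.

By (3.2), $\nu_l=(2\pi)^{-1}\int\ell_l\phi_F$, where the $\ell_l$ are the Lagrange polynomials of the nodes. They satisfy
$$\sum_l|\ell_l(t)|\le\sum_l\frac{(|t|+2\Omega)^N}{\delta^N\,l!\,(N-l)!}\le(2e)^N(2+|t|/\Omega)^N.$$
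Since $\beta-\alpha=1/\lambda_F-1/\lambda\ge0$, (A.5) gives the upper bound on $\|\nu\|$. The lower bound follows from (A.5), (3.2) and $(2\Omega)^N\|\nu\|\ge|\sum\nu_lt_l^N|$.

The measure $\nu(dt)-(2\pi)^{-1}\phi_F(t)dt$ annihilates polynomials of degree at most $N$. Taylor's formula for $\cos(tu)$ then gives
$$|R(u)-f_F(u)|\le\frac{|u|^N}{N!}\Big[(2\Omega)^N\|\nu\|+\int|t|^N|\phi_F|dt\Big]\le C^N|u|^NN^{N/\lambda_F-N}.$$
As $\|X-x\|_{2N}^N\le C^NN^{\tau N}$, we obtain $\|(R-f_F)(X-x)\|_2\le C^NN^{-\alpha N}$. Now use (2.1), $\|g(X)\|_2\le C$, $|d_T|\le C$ and $f_T\ge1/B$. □

For $j\in J$, let $z_j\in\mathbb R^{2N+2}$ collect the real and imaginary parts of $e^{it_lW_j}/\phi_j(t_l)$, $0\le l\le N$. The vectors $Z_j=(Y_jz_j,z_j)/m$ have a common mean. Put
$$Z=\sum_{j\in J}Z_j,\qquad \Sigma=V(Z),\qquad \hat\Sigma=\sum_{j\in J}(Z_j-Z/m)(Z_j-Z/m)'.$$
Let $\Gamma$ be a standard normal vector in $\mathbb R^{4N+4}$, independent of the data.

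**Lemma 4.**

*(a) The eigenvalues of $n\Sigma$ lie in $[c^N,C^N]$.*

*(b) In operator norm, $\sqrt n\,\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|=O_p(n^{-c})$.*

*(c) Let $\tilde Z=\Sigma^{-1/2}(Z-EZ)$. Then $|EF(\tilde Z)-EF(\Gamma)|\le n^{-c}$ for every $1$-Lipschitz function $F$.*

*Proof.* (a) Since $t_l^\lambda\le2^\lambda N$, we have $|z_j|\le C^N$. This gives the upper bound.

For $\mathbf p\in\mathbb R^{2N+2}$, the variable $\mathbf p'z_j$ is a trigonometric polynomial in $\delta W_j$ of degree at most $2N$ with no constant term. Because $|\phi_j|\le1$, the moduli of its coefficients sum to at least $|\mathbf p|$. Applying Lemma 2 after subtracting the mean gives $V(\mathbf p'z_j)\ge c^N|\mathbf p|^2$.

Consider the standard deviation of $Y_j\mathbf p'z_j+\mathbf q'z_j$. Conditioning on $(X_j,U_j)$ shows that it is at least $c^N|\mathbf p|$. By the triangle inequality it is also at least $c^N|\mathbf q|-C^N|\mathbf p|$. Together, these bounds show that it is at least $c^N(|\mathbf p|+|\mathbf q|)$ for a smaller $c$. Summing the variances over $J$ proves (a).

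(b) Put $Z_j^0=Z_j-EZ_j$. Since the $Z_j$ have a common mean,
$$\hat\Sigma-\Sigma=\sum_{j\in J}\big(Z_j^0Z_j^{0\prime}-EZ_j^0Z_j^{0\prime}\big)-m^{-1}(Z-EZ)(Z-EZ)'.$$
Apply the von Bahr–Esseen inequality to each entry of the sum, with $r=1+\kappa/2$, and apply (a) to the last term. This gives
$$n\|\hat\Sigma-\Sigma\|=O_p(C^Nn^{-\kappa/(2+\kappa)}).$$
Now use (A.4) and the inequality $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\hat\Sigma-\Sigma\|^{1/2}$, valid for positive semidefinite matrices.

(c) We use Lindeberg's replacement method. Let $F_\epsilon(z)=EF(z+\epsilon\Gamma)$, so that $|F_\epsilon-F|\le C\epsilon\sqrt N$. The second and third derivatives of $F_\epsilon$ in unit directions are bounded by $C/\epsilon$ and $C/\epsilon^2$. Its second-order Taylor remainder at an increment $y$ is therefore at most $C\epsilon^{-1-\kappa}|y|^{2+\kappa}$.

By (a), $\sum_jE|\Sigma^{-1/2}Z_j^0|^{2+\kappa}\le C^Nn^{-\kappa/2}$. The same bound holds for centered Gaussian vectors with the same covariances. Replacing the summands by these vectors one at a time gives
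$$|EF(\tilde Z)-EF(\Gamma)|\le C\epsilon\sqrt N+C^N\epsilon^{-1-\kappa}n^{-\kappa/2}.$$
Take $\epsilon=n^{-\kappa/8}$. □

*Proof of Theorem 2.* It suffices to argue along an arbitrary sequence of members of $\mathcal P_\tau$. All orders below are uniform in $x\in I$.

Let $\mathbf a(x)$ have entries $\nu_l\cos t_lx$ and $\nu_l\sin t_lx$, so that $L_j(W_j-x)=\mathbf a(x)'z_j/m$. Put $\mathbf w=(\mathbf a,-\bar\mu\mathbf a)$ and $\hat{\mathbf w}=(\mathbf a,-\hat\mu\mathbf a)$. Then
$$\hat f(\hat\mu-\bar\mu)=\mathbf w'(Z-EZ),\qquad s_n=|\Sigma^{1/2}\mathbf w|,\qquad \hat s=|\hat\Sigma^{1/2}\hat{\mathbf w}|.$$
We have $\|\nu\|/\sqrt{N+1}\le|\mathbf a|\le\|\nu\|$, and $\bar\mu$ is bounded. Lemmas 3 and 4(a), with (A.4), give
$$s_n=n^{-1/2}N^{(\beta-\alpha)N}e^{O(N)}=n^{-\theta+o(1)},\qquad \frac{|\bar\mu-\mu|}{s_n}\le C^N\sqrt n\,N^{-\beta N}=o(e^{-N}).\tag{A.6}$$

Next,
$$|\hat f-E\hat f|+|\hat d-E\hat d|\le2\|\nu\|\,|Z-EZ|=O_p(n^{-c}).$$
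Thus $\hat f-f_T$ and $\hat\mu-\bar\mu$ are $O_p(n^{-c})$, and $|\hat{\mathbf w}-\mathbf w|=O_p(n^{-c})|\mathbf w|$. By Lemma 4(a) and (b),
$$|\hat\Sigma^{1/2}\hat{\mathbf w}-\Sigma^{1/2}\mathbf w|=O_p(n^{-c})s_n.$$
For the unit vectors $\mathbf u=\Sigma^{1/2}\mathbf w/s_n$ and $\hat{\mathbf u}=\hat\Sigma^{1/2}\hat{\mathbf w}/\hat s$, it follows that
$$|\hat s/s_n-1|+|\hat{\mathbf u}-\mathbf u|=O_p(n^{-c}).\tag{A.7}$$
Since $|\tilde Z|=O_p(\sqrt N)$, (A.6) and (A.7) yield
$$\sup_{x\in I}\Big|\frac{\hat\mu(x)-\mu(x)}{\hat\sigma(x)}-\mathbf u(x)'\tilde Z\Big|=O_p(e^{-N}).\tag{A.8}$$
Part 1 now follows from Lemma 4(c), applied to Lipschitz functions of $\mathbf u(x)'z$.

For part 2, let $\|z\|_I=\sup_{x\in I}|\mathbf u(x)'z|$, which is $1$-Lipschitz, and let $\Phi_n$ be the distribution function of $\|\Gamma\|_I$. We use Corollary 2.1 of Chernozhukov et al. (2014). It states that if $\Upsilon$ is the almost surely finite supremum of the modulus of a separable centered Gaussian process with unit variances, then
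$$P(|\Upsilon-q|\le\epsilon)\le4\epsilon(E\Upsilon+1)\qquad\text{for all }q\text{ and }\epsilon>0.$$
Hence $\Phi_n$ has Lipschitz constant at most $C\sqrt N$.

Approximate the indicator of $(-\infty,q]$ from above and below by piecewise linear functions with slopes of size $e^{N/2}$. Lemma 4(c) and (A.8) then give
$$\sup_q\Big|P\Big(\sup_I|\hat\mu-\mu|/\hat\sigma\le q\Big)-\Phi_n(q)\Big|\to0.$$

Given the data, the multiplier process has the law of $\hat{\mathbf u}(x)'\Gamma$. The supremum of its modulus differs from $\|\Gamma\|_I$ by at most $|\Gamma|\sup_I|\hat{\mathbf u}-\mathbf u|$. By (A.7), the conditional distribution function of this supremum is uniformly within $o_p(1)$ of $\Phi_n$.

For each small $\epsilon>0$, $\hat q$ therefore lies between the $(1-p-\epsilon)$- and $(1-p+\epsilon)$-quantiles of $\Phi_n$ with probability tending to one. This proves the coverage statement. These quantiles lie in $[c,C\sqrt N]$, so (A.6) and (A.7) give the width. □

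**Two members of $\mathcal P_\tau$.** The lower bounds use moment matching, as in Cai and Low (2011) and Wu and Yang (2020). Let $0\le\tau<1$, let $N$ now be any large even integer, and put $\eta=N^{\tau-1}$. Define
$$b_l=(-1)^l2^{-N}\binom{N}{N/2+l},\qquad |l|\le N/2.$$
Then $\sum|b_l|=1$ and $\sum b_le^{ily}=\sin^N(y/2)$. In particular, $\sum b_ll^r=0$ for $0\le r<N$.

Let $(\Delta,\Theta)$ equal $(l\eta,(-1)^l)$ with probability $e^{-N}|b_l|$, and $(\eta/2,0)$ with probability $1-e^{-N}$. Independently, let $\zeta$ be the sum of two independent uniform variables on $(-\eta/8,\eta/8)$. Put $X=x+\Delta+\zeta$. This variable has a density and determines $\Delta$, so $\Theta=g_0(X)$ for some $g_0$ with $|g_0|\le1$.

Let $P_\pm$ be the models with this $X$, with $g=\pm g_0$, and with standard normal $\varepsilon_j$. They have the same $f_T$, and $d_T(x)=\pm d_0$, where
$$d_0=\frac{e^{-N}}{2\pi}\int\sin^N(\eta t/2)\,\phi_\zeta(t)\phi_F(t)dt,\qquad \phi_\zeta(t)=\Big(\frac{\sin(\eta t/8)}{\eta t/8}\Big)^2.\tag{A.9}$$

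**Lemma 5.** *Let Assumption 3.3 hold, let $f_F>0$ and let $B$ be sufficiently large. Put $\alpha_+=\max\{\alpha,0\}$.*

*(a) $P_\pm\in\mathcal P_\tau$ and $|d_0|\ge c^NN^{-\alpha_+N}$.*

*(b) If Assumption 4.1 holds and $\beta>0$, the $\chi^2$-divergence between the two laws of $(W_j,Y_j)$ is at most $C^NN^{-2\beta N}$.*

*Proof.* (a) We have $\|X\|_r\le|x|+1+e^{-N/r}N^\tau\le|x|+1+r^\tau$. Also $P(|X-x|\le1)\ge1/2$, so $f_T\ge c$ on $I$. The conditions on $Y_j$ and $\varepsilon_j$ are immediate. Thus $P_\pm\in\mathcal P_\tau$.

The integrand in (A.9) has constant sign on $|t|\ge t_0$. Put $t_*=N^{1-\tau-\alpha_+}$, so that $t_*\to\infty$ and $t_*^{\lambda_F}\le N$. On $[t_*,2t_*]$,
$$\sin(\eta t/2)\ge N^{-\alpha_+}/4,\qquad \phi_\zeta(t)\ge1/2,\qquad |\phi_F(t)|\ge e^{-CN}.$$
This interval contributes at least $c^NN^{-\alpha_+N}$ in modulus. The contribution of $[-t_0,t_0]$ is at most $2t_0(t_0/t_*)^NN^{-\alpha_+N}$, which is negligible in comparison.

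(b) Adding the independent variable $x+\zeta$ to the first coordinate cannot increase the divergence. It therefore suffices to compare the densities $\pi_\pm$ of $(\Delta-\eta/2+U_j,Y_j)$. With $\varphi$ the standard normal density,
$$\pi_-(w,y)\ge\tfrac12f_j(w)\varphi(y),\qquad (\pi_+-\pi_-)(w,y)=e^{-N}H_j(w)\{\varphi(y-1)-\varphi(y+1)\},$$
where $H_j(w)=\sum_lb_lf_j(w-(l-\frac12)\eta)$. So the divergence is at most $C\int H_j^2/f_j$.

Assumption 4.1 and the Cauchy–Schwarz inequality give $|t^r\phi_j(t)|\le\int|f_j^{(r)}|\le C^rr^{r/\lambda}$. Hence $|\phi_j(t)|\le Ce^{-c|t|^\lambda}$, and $f_j$ is entire because $\lambda>1$. Expand each term of $H_j$ in a Taylor series about $w$. The terms of order below $N$ cancel, and all shifts are at most $N^\tau$ in modulus. By Minkowski's inequality,
$$\Big(\int\frac{H_j^2}{f_j}\Big)^{1/2}\le\sum_{r\ge N}\frac{N^{\tau r}C^rr^{r/\lambda}}{r!}\le\sum_{r\ge N}(CN^{-\beta})^r\le C^NN^{-\beta N}.\qquad\square$$

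*Proof of Theorem 3.* The classes $\mathcal P_\tau$ increase with $\tau$. In the second case we may therefore replace $\tau$ by $\max\{0,1-1/\lambda_F\}$. In both cases we then have $\beta>0$ and $\theta=\alpha_+/(2\beta)$.

Choose $N$ by (3.1). By Lemma 5(b) and (A.4), the sum of the $n$ divergences tends to zero. Hence the total variation distance between the two laws of the sample tends to zero.

Let $r_n=c^NN^{-\alpha_+N}$ with $c$ small, so that $r_n=n^{-\theta-o(1)}$. By Lemma 5(a) and $f_T\le C$, the two values of $\mu(x)$ are at least $2r_n$ apart. No estimate is at distance less than $r_n$ from both, so the two error probabilities sum to at least $1-o(1)$.

Similarly, an interval with the stated coverage contains both values with $P_+$-probability at least $1-2p-o(1)$. □

*Proof of Theorem 4.* Take $\Lambda=C_2(\log n)^{1/\lambda}$, with $C_2$ so large that $\int_{|t|>\Lambda}S\le n^{-2}$. By the Cauchy–Schwarz inequality,
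$$\int_{|t|>\Lambda}|\mathcal F_K(ht)\phi_F(t)|dt\le(v(h)/n)^{1/2}n^{-1}\le C/n.$$

Use $P_+$ with $\tau=0$ and an even $N\sim C_3\Lambda^{\lambda_F}$. Here $\alpha=1-1/\lambda_F$, and Lemma 5(a) gives
$$|d_0|\ge c^NN^{-\alpha N}\ge\exp\{-C(\log n)^{\lambda_F/\lambda}\log\log n\},$$
where $c$ does not depend on $C_3$.

By (2.1), $E\hat d(x)$ is the real part of (A.9) with the extra factor $\mathcal F_K(ht)$ in the integrand. Splitting the integral at $|t|=\Lambda$ gives
$$|E\hat d(x)|\le C(\Lambda/N)^N+C/n\le C\big(2C_3^{-1/\lambda_F}\big)^NN^{-\alpha N}+C/n.$$
For large $C_3$ this is $o(|d_0|)$. The bound (A.2) holds uniformly over $\mathcal P_0$, so $E\hat f(x)\ge c$. Therefore $|\bar\mu(x)-\mu(x)|\ge c|d_0|$. □
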